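\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NEU}{\mathrm{NEU}}
\newcommand{\TDE}{\mathrm{MSTDE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rate}{\mathcal{R}}

\title{Gradient TD Beyond the $1/n$ Rate:\\ A Minimax Optimal Algorithm for Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu et al.\ (2015) proved that projected gradient TD (GTD) algorithms reduce the squared residual $\|A\theta-b\|^2$ of the off-policy TD equation to $O(R^2/\sqrt n)$ after $n$ samples, where $R$ bounds the norm of the solution. Later bounds that do not depend on the conditioning of $A$ are of order $R^2/n$. We show that the optimal dimension-free rate is
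\[
\frac{\sigma^2+\sigma R}{n}+\frac{R^2}{n^{3/2}},
\]
where $\sigma^2$ is the mean-square TD error at the solution. A new one-pass GTD algorithm attains this rate in expectation, without logarithmic factors, using $O(d)$ memory and time per sample. A tuning-free version attains it with high probability, up to logarithmic factors and an $n^{-2}$ term. The matching lower bound holds for all estimators, including batch ones. We also show that no estimator confined to a ball of radius $O(R)$ can beat $R^2/n$, even when $\sigma=0$.
\end{abstract}

\section{INTRODUCTION}

The gradient TD (GTD) algorithms of \citet{sutton08,sutton09} evaluate a policy from off-policy data at a cost per sample that is linear in the number $d$ of features. They solve a linear system $A\theta=b$ whose coefficients are seen only through samples. \citet{liu15} recognized them as stochastic gradient methods for a saddle-point problem and derived their first finite-sample bound. If the iterates are projected onto sets of radius $R$ and averaged, then with probability $1-\delta$ the squared residual after $n$ samples is $O(R^2\log(1/\delta)/\sqrt n)$. This bound does not involve the smallest singular value of $A$, which can be arbitrarily small off-policy. The same paper asks which GTD algorithm is optimal.

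Other work gives rates of order $R^2/n$ with the same independence from conditioning (Section~\ref{sec:related}). Since $1/n$ is the rate for estimating a mean, this may look final. However, the variance that matters for that comparison is the mean-square TD error $\sigma^2$ at the solution, and $\sigma$ is often much smaller than $R$. It is controlled by the size of the rewards and predicted values, whereas $R$ is the Euclidean norm of the whole weight vector. With tabular features, $R$ can be $\sqrt d$ times the largest value. If the target policy and the transitions are deterministic and the value function is representable, then $\sigma=0$.

In this paper, we determine how the best achievable residual depends on $n$, $R$ and $\sigma$. For normalized features and $\sigma\le R\sqrt n$, it equals
\begin{equation}\label{eq:rate}
\Rate_n:=\frac{\sigma^2+\sigma R}{n}+\frac{R^2}{n^{3/2}}
\end{equation}
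up to absolute constants. When $\sigma\le R$, this improves on $R^2/n$ by a factor of order $\min\{R/\sigma,\sqrt n\}$. Our main contribution is an algorithm with linear complexity that attains \eqref{eq:rate} (Theorem~\ref{thm:main}). It needs no projection, and neither $A$ nor the feature covariance has to be invertible. We then give a high-probability version that does not need to know $R$ or $\sigma$ (Theorem~\ref{thm:hp}) and prove the matching lower bound (Theorem~\ref{thm:lower}). Finally, we show that the gain is available only to estimators whose output may be much longer than the solution (Proposition~\ref{pro:proper}).

\section{PRELIMINARIES}

Consider a Markov decision process (MDP) with discount factor $\gamma\in[0,1)$, target policy $\pi$, behavior policy $\pi_b$ and feature map $\phi$ with values in $\mathbb{R}^d$. As in \citet{liu15}, we observe independent transitions $(s_t,a_t,r_t,s'_t)$, $t=0,\dots,n-1$, where $s_t\sim\xi$, $a_t\sim\pi_b(\cdot|s_t)$ and $s'_t$ is the next state. The importance weight is $\rho_t=\pi(a_t|s_t)/\pi_b(a_t|s_t)\le\rho_{\max}$. Put
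\[
\phi_t=\phi(s_t),\qquad \psi_t=\rho_t\big(\phi(s_t)-\gamma\phi(s'_t)\big),\qquad \tilde r_t=\rho_tr_t,\qquad \eps_t(\theta)=\tilde r_t-\psi_t^\top\theta .
\]
Thus $\eps_t(\theta)$ is the importance-weighted TD error. We drop the index for a generic sample $X=(\phi,\psi,\tilde r)$ and define
\[
A=\E[\phi\psi^\top],\qquad b=\E[\tilde r\phi],\qquad C=\E[\phi\phi^\top],\qquad H=\E[\psi\psi^\top].
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2=x^\top Mx$ for $M\succeq0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

\subsection{GRADIENT-BASED TD ALGORITHMS}

The squared residual is also called the norm of the expected TD update (NEU). We use it together with the mean-square TD error:
\[
\NEU(\theta)=\|b-A\theta\|^2=\big\|\E[\eps(\theta)\phi]\big\|^2,\qquad \TDE(\theta)=\E[\eps(\theta)^2].
\]
\citet{liu15} showed that GTD and GTD2 perform stochastic gradient descent-ascent on $\langle b-A\theta,y\rangle-\frac12\|y\|_M^2$, with $M=I$ and $M=C$ respectively. Their Theorem~1 bounds a $\xi$-weighted squared norm of $b-A\theta$, which is at most $\max_s\xi(s)$ times $\NEU(\theta)$. We therefore state our results for $\NEU$.

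\subsection{RELATED WORK}\label{sec:related}

\citet{wang17} extended the $n^{-1/2}$ bound to Markov data. Rates equal or close to $1/n$, with constants that depend on the smallest singular values of $A$ and $C$, were proved for algorithms of the GTD family by \citet{laksh18}, \citet{dalal20}, \citet{kaledin20} and \citet{li23}.

The results closest to ours avoid that dependence. \citet{pires12} obtained a squared residual of order $(1+R^2)/n$ for a penalized batch estimator. \citet{raj22} obtained $O(1/n)$ rates for GTD methods that are free of the strong-convexity parameter. General methods for making a monotone operator small \citep{chen24,alacaoglu26} give $1/n$ up to logarithms. Their variance parameter is of order $R^2+\sigma^2$ here, because the noise is multiplicative. As far as we know, no earlier off-policy bound that is free of conditioning and dimension goes below $R^2/n$.

More is known on-policy; see \citet{kobeissi26} for TD(0). In particular, \citet{ji26} reach a squared residual of order $\sigma^2/n+R^2/n^2$, up to logarithms, for monotone operators $F$ whose excess noise variance is bounded by a multiple of $\langle F(x)-F(x^*),x-x^*\rangle$, and they apply this to TD learning. Off-policy, the TD operator need not be monotone, and the GTD operator need not satisfy their noise condition. Theorem~\ref{thm:lower} shows that their rate is then unattainable.

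Several of our ingredients are known. The gradient of $\TDE$ is the single-sample residual gradient of \citet{baird95}. Adding a quadratic term to a Lagrangian goes back to \citet{hestenes69}, and other quadratic terms have been added to the GTD Lagrangian, for example by \citet{na26}. Comparing the noise covariance with the Hessian in the semidefinite order comes from the analysis of least-squares regression \citep{bach13,dieuleveut17}. Our lower bound uses the classical threshold for detecting a Gaussian mean of unknown direction \citep{ingster03}. What we add is the algorithm with two dual variables, its analysis, and the minimax rate \eqref{eq:rate}.

\section{AN AUGMENTED SADDLE-POINT FORMULATION}

For positive $\alpha,\beta,\eta$, consider
\begin{equation}\label{eq:sp}
\min_\theta\max_{w,y}\Big(L(\theta,w,y)=\frac\eta2\,\TDE(\theta)+\langle b-A\theta,\ \beta w+\alpha y\rangle-\frac\eta2\|w\|_C^2\Big).
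\end{equation}
The minimizer of $\TDE$ generally does not solve $A\theta=b$. The first term of \eqref{eq:sp} nevertheless leaves the target unchanged.

\begin{proposition}
The function $L$ is convex in $\theta$ and concave in $(w,y)$. The value $\sup_{w,y}L(\theta,w,y)$ equals $\frac\eta2\TDE(\theta)$ if $A\theta=b$, and $+\infty$ otherwise.
\end{proposition}
\begin{proof}
The first claim holds because $H,C\succeq0$. If $A\theta\ne b$, then $L$ is a nonconstant affine function of $y$. If $A\theta=b$, the supremum is attained at $w=0$.
\end{proof}

Informally, the three terms work together as follows. The undamped multiplier $y$ accumulates the TD updates, so its final value measures the residual of the averaged iterate. A fast rate requires a large $\alpha$, which injects noise into $\theta$. The covariance of that noise is dominated by a multiple of $H$, and the $\TDE$ term damps $\theta$ by the same matrix. Some noise still passes from $\theta$ into many coordinates of $y$. The second dual variable $w$, which is of GTD2 type, limits this transfer.

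\section{FINITE-SAMPLE ANALYSIS}

\subsection{THE AUGMENTED GTD ALGORITHM}

Algorithm~\ref{alg:main} is stochastic gradient descent-ascent on \eqref{eq:sp} with unit step size. It has one free parameter $m$. Throughout the paper,
\begin{equation}\label{eq:steps}
c=\frac1{2000},\qquad 1\le m\le\sqrt{cn},\qquad \eta=\frac{m^2}{n},\qquad \beta=\sqrt{c\eta},\qquad \alpha=\frac{\beta}{\sqrt m}.
\end{equation}
In particular, $n\ge2000$ and $\eta\le c$. We have not optimized the constants.

\begin{algorithm}[h]
\caption{Augmented GTD}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\theta_0=w_0=y_0=0$.
\FOR{$t=0,\dots,n-1$}
\STATE $\theta_{t+1}=\theta_t+\big(\eta\,\eps_t(\theta_t)+\beta\,\phi_t^\top w_t+\alpha\,\phi_t^\top y_t\big)\psi_t$
\STATE $w_{t+1}=w_t+\big(\beta\,\eps_t(\theta_t)-\eta\,\phi_t^\top w_t\big)\phi_t$
\STATE $y_{t+1}=y_t+\alpha\,\eps_t(\theta_t)\,\phi_t$
\ENDFOR
\STATE Output $\bar\theta_n=\frac1n\sum_{t<n}\theta_t$.
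\end{algorithmic}
\end{algorithm}

\subsection{ASSUMPTIONS}

\begin{assumption}[Boundedness]\label{ass:bound}
Almost surely, $\|\phi\|\le1$, $\|\psi\|\le1$ and $|\tilde r|\le B$.
\end{assumption}

\begin{assumption}[Solvability]\label{ass:sol}
There is a $\theta^*$ with $A\theta^*=b$, $\|\theta^*\|\le R$ and $\TDE(\theta^*)\le\sigma^2$.
\end{assumption}

Both assumptions are in force from now on. After rescaling, they follow from those of \citet{liu15}, and one can always take $\sigma\le B+R$. We do not assume that the value function is representable.

\subsection{FINITE-SAMPLE PERFORMANCE BOUNDS}

Let $e_t=\theta_t-\theta^*$ and $z_t=(e_t,w_t,y_t)\in\mathbb{R}^{3d}$. The linear part of the expected update of $z_t$ is
\[
G=I-\eta D+S,\qquad D=\diag(H,C,0),\qquad
S=\begin{pmatrix}0&\beta A^\top&\alpha A^\top\\-\beta A&0&0\\-\alpha A&0&0\end{pmatrix}.
\]
We begin with two deterministic lemmas. The first is an energy inequality.

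\begin{lemma}\label{lem:energy}
Let $h\in\mathbb{R}^{3d}$ and $x_{k+1}=Gx_k+\eta Dh$. Then for all $t\ge0$,
\[
\|x_t\|^2+\eta\sum_{k<t}\|x_k\|_D^2\le3\|x_0\|^2+2\eta t\|h\|_D^2 .
\]
The same holds with $G^\top$ in place of $G$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

The second lemma describes the response to noise with covariance $\eta D$. The total variance may be of order $m^2$, but only an amount of order $m$ reaches $y$. This is the step that needs $w$.

\begin{lemma}\label{lem:gram}
Let $W=\eta\sum_{k<n}G^kD(G^k)^\top$, with diagonal blocks $W_{ee},W_{ww},W_{yy}$. Then
\[
W\preceq3I,\qquad \tr W\le6m^2,\qquad \tr W_{yy}\le24m .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gram}.
\end{proof}

\begin{proposition}\label{pro:moments}
Let $E_m=R^2+m^2\sigma^2$. The iterates of Algorithm~\ref{alg:main} satisfy
\[
\max_{t\le n}\E\|y_t\|^2\le5E_m,\qquad
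\frac1n\sum_{t<n}\E\,\TDE(\theta_t)\le\frac{22E_m}{m},\qquad
\max_{t\le n}\E\|e_t\|^2\le4mE_m .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

The bound on $y_t$ is smaller than the bound on $e_t$ by a factor of order $m$. An argument that tracks only the norm of $z_t$ would miss this factor, which is the whole of our gain.

\begin{theorem}\label{thm:main}
For every $m\in[1,\sqrt{cn}]$, the output of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E\|A\bar\theta_n-b\|^2\lesssim\frac1n\Big(\frac{R^2}{m}+m\sigma^2\Big).
\end{equation}
If $m$ is the point of $[1,\sqrt{cn}]$ nearest to $R/\sigma$ (with $m=\sqrt{cn}$ when $\sigma=0$), then
\[
\E\|A\bar\theta_n-b\|^2\lesssim\Rate_n=\frac{\sigma^2+\sigma R}{n}+\frac{R^2}{n^{3/2}} .
\]
\end{theorem}
\begin{proof}
Summing the updates of $y$ gives $y_n=\alpha\sum_{t<n}\eps_t(\theta_t)\phi_t$. Hence
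\[
b-A\bar\theta_n=\frac{y_n}{\alpha n}-\frac1n\sum_{t<n}\big[\eps_t(\theta_t)\phi_t-(b-A\theta_t)\big].
\]
The bracketed terms are martingale differences, and the $t$-th has second moment at most $\E\,\TDE(\theta_t)$. Since $(\alpha n)^2=cmn$, Proposition~\ref{pro:moments} yields
\[
\E\|A\bar\theta_n-b\|^2\le\frac{10E_m}{cmn}+\frac{44E_m}{mn},
\]
which is \eqref{eq:main}. For the stated $m$, the quantity $R^2/m+m\sigma^2$ is at most $2\sigma^2$ if $R/\sigma<1$, equals $2\sigma R$ if $1\le R/\sigma\le\sqrt{cn}$, and is at most $2R^2/\sqrt{cn}$ otherwise.
\end{proof}

\noindent\textbf{Remark:} The proofs use no relation between $\phi$ and $\psi$. If $\|\phi\|\le L_\phi$ and $\|\psi\|\le L_\psi$, we may therefore run the algorithm on $(\phi/L_\phi,\psi/L_\psi,\tilde r/L_\psi)$. In the original units, the bound becomes
\[
L_\phi^2\Big(\frac{\sigma^2+\sigma L_\psi R}{n}+\frac{L_\psi^2R^2}{n^{3/2}}\Big).
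\]
For basis functions bounded by $L$, as in \citet{liu15}, one can take $L_\phi=L\sqrt d$ and $L_\psi=(1+\gamma)\rho_{\max}L\sqrt d$.

\subsubsection{On-Policy and Off-Policy Performance Bounds}

We pass from residuals to values in the same way as \citet{liu15}. Let $V$ and $P$ be the value function and transition kernel of $\pi$. Let $\Phi$ be the feature matrix, $\Pi$ the orthogonal projection onto its range in $L^2(\xi)$, and $\nu=\lambda_{\min}(C)$.

\begin{proposition}\label{pro:value}
Choose $m$ as in the second part of Theorem~\ref{thm:main}. If $\pi=\pi_b$, $\xi$ is stationary and $\nu>0$, then
\[
\E\|V-\Phi\bar\theta_n\|_\xi\le\frac1{1-\gamma}\Big(\|V-\Pi V\|_\xi+O\big(\sqrt{\Rate_n/\nu}\big)\Big).
\]
For arbitrary $\pi_b$ and $\xi$, if $A$ is nonsingular, then
\[
\E\|V-\Phi\bar\theta_n\|_\xi\le\|V-\Phi\theta^*\|_\xi+O\big(\|A^{-1}\|\sqrt{\Rate_n}\big).
\]
\end{proposition}
\begin{proof}
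For every $\theta$, the Bellman equation gives $(I-\gamma\Pi P)(V-\Phi\theta)=V-\Pi V+\Phi C^{-1}(b-A\theta)$. On-policy, $\Pi P$ is nonexpansive in $\|\cdot\|_\xi$. Moreover, $\|\Phi C^{-1}(b-A\theta)\|_\xi^2=\|b-A\theta\|^2_{C^{-1}}\le\NEU(\theta)/\nu$. For the second claim, $\|\Phi(\theta-\theta^*)\|_\xi\le\|\theta-\theta^*\|\le\|A^{-1}\|\sqrt{\NEU(\theta)}$. In both cases, apply Theorem~\ref{thm:main} and Jensen's inequality.
\end{proof}

The estimation terms in Propositions~4 and~5 of \citet{liu15} decay as $n^{-1/4}$. Those above decay as $n^{-1/2}$, and as $n^{-3/4}$ when $\sigma=0$.

\section{A TUNING-FREE ALGORITHM}

A validation step gives a high-probability bound and also selects $m$. Given $\delta\in(0,1)$, put
\[
K=\Big\lceil\log_2\frac{3\log_2n}{\delta}\Big\rceil,\qquad N=\Big\lfloor\frac n{2K}\Big\rfloor .
\]
Algorithm~\ref{alg:hp} makes one pass over the data, with $O(dK\log n)$ memory and time per sample. It does not use $R$, $\sigma$ or $B$.

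\begin{algorithm}[h]
\caption{Augmented GTD with Validation}\label{alg:hp}
\begin{algorithmic}[1]
\STATE Split the first $KN$ samples into $K$ blocks of length $N$.
\STATE On each block, run Algorithm~\ref{alg:main} with horizon $N$ for every $m\in\{1,2,4,\dots\}$ with $m\le\sqrt{cN}$.
\STATE For each output $\theta$, let $\hat g(\theta)$ and $\hat U(\theta)$ be the averages of $\eps_t(\theta)\phi_t$ and $\eps_t(\theta)^2$ over the remaining samples.
\STATE Return the output $\hat\theta$ that minimizes $\hat F(\theta)=\|\hat g(\theta)\|^2+\hat U(\theta)/N+\|\theta\|^2/N^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hp}
Suppose that $n\ge4000K$. With probability at least $1-\delta$,
\[
\|A\hat\theta-b\|^2\lesssim(\sigma^2+\sigma R)\frac Kn+R^2\Big(\frac Kn\Big)^{3/2}+B^2\Big(\frac Kn\Big)^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hp}.
\end{proof}

\section{FURTHER ANALYSIS}

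\subsection{OPTIMALITY ANALYSIS}

An \emph{estimator} is any measurable, possibly randomized, function of the $n$ transitions. It may know the features, the policies, $R$ and $\sigma$, and its memory and running time are unrestricted. Let $\mathcal P_n(R,\sigma)$ be the class of problems that satisfy Assumptions~\ref{ass:bound} and~\ref{ass:sol} with $B\le R+\sigma$, $\gamma=5/6$, $\rho_{\max}\le2$ and $d\le100n+1$, and in which $\xi$ is stationary for $\pi_b$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ with the following property. Let $n\ge1$, $R>0$ and $0\le\sigma\le R\sqrt n$. For every estimator $\hat\theta$, there is a problem in $\mathcal P_n(R,\sigma)$ on which
\[
\Pr\big(\|A\hat\theta-b\|^2\ge c_1\Rate_n\big)\ge\tfrac1{10}.
\]
The problem can be chosen with $A$ and $C$ nonsingular.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

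Thus none of the three terms in Theorem~\ref{thm:main} can be improved. Some restriction on $\sigma$ is necessary, because $\NEU(0)\le R^2$.

\subsection{THE COST OF PROJECTION}

\begin{proposition}\label{pro:proper}
There is an absolute constant $c_2>0$ with the following property. Let $\lambda\ge1$, and let $\hat\theta$ be an estimator that always satisfies $\|\hat\theta\|\le\lambda R$. Then on some problem in $\mathcal P_n(R,0)$ with $A$ and $C$ nonsingular,
\[
\Pr\Big(\|A\hat\theta-b\|^2\ge\frac{c_2R^2}{\lambda^2n}\Big)\ge\tfrac25 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Consequently, no step-size rule or acceleration scheme can take a method projected onto a ball of radius $O(R)$ below $R^2/n$. To reach $R^2/n^{3/2}$, an estimator must be allowed outputs of norm $\Omega(Rn^{1/4})$. Algorithm~\ref{alg:main} shows the same trade-off in mean square. For $\sigma=0$, it has $\E\|\bar\theta_n\|^2\lesssim mR^2$ and $\E\,\NEU(\bar\theta_n)\lesssim R^2/(mn)$.

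\subsection{LEARNING FROM A SINGLE TRAJECTORY}

Suppose that the behavior chain is within total variation $1/4$ of its stationary law $\xi$ after $t_{\rm mix}$ steps from any state. Discard $t_{\rm mix}\lceil\log_2(n/\delta)\rceil$ steps before each retained transition. Given the past, each retained transition is then within total variation $\delta/n$ of a fresh sample. Theorem~\ref{thm:hp} therefore holds for $n$ retained transitions with probability $1-2\delta$. We do not claim that this dependence on $t_{\rm mix}$ is optimal.

\section{SUMMARY}

The dimension-free minimax rate for the squared residual of the off-policy TD equation is $(\sigma^2+\sigma R)/n+R^2/n^{3/2}$. An unprojected GTD algorithm with a residual-gradient term and two dual variables attains it at linear cost. The gain over $R^2/n$ appears when $\sigma\ll R$, and no gain is possible when $\sigma\asymp R$. Our hard instances have dimension of order $\min\{R^2/\sigma^2,n\}$, so smaller rates may hold in lower dimension. The optimal dependence on $\delta$ also remains open.

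\begin{thebibliography}{99}\small
\bibitem[Alacaoglu(2026)]{alacaoglu26} A.~Alacaoglu. How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380, 2026.
\bibitem[Bach and Moulines(2013)]{bach13} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NIPS}, 2013.
\bibitem[Baird(1995)]{baird95} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Chen and Luo(2024)]{chen24} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 2024.
\bibitem[Dalal et~al.(2020)]{dalal20} G.~Dalal, B.~Sz\"or\'enyi, and G.~Thoppe. A tale of two-timescale reinforcement learning with the tightest finite-time bound. \emph{AAAI}, 2020.
\bibitem[Dieuleveut et~al.(2017)]{dieuleveut17} A.~Dieuleveut, N.~Flammarion, and F.~Bach. Harder, better, faster, stronger convergence rates for least-squares regression. \emph{JMLR}, 2017.
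\bibitem[Hestenes(1969)]{hestenes69} M.~Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.}, 1969.
\bibitem[Ingster and Suslina(2003)]{ingster03} Y.~Ingster and I.~Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Ji et~al.(2026)]{ji26} Y.~Ji, G.~Lan, and J.~Zhu. Computation of strong solutions to stochastic variational inequalities. arXiv:2609.04188, 2026.
\bibitem[Kaledin et~al.(2020)]{kaledin20} M.~Kaledin, E.~Moulines, A.~Naumov, V.~Tadic, and H.-T.~Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. \emph{COLT}, 2020.
\bibitem[Kobeissi and Berthier(2026)]{kobeissi26} Z.~Kobeissi and \'E.~Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.
\bibitem[Lakshminarayanan and Szepesv\'ari(2018)]{laksh18} C.~Lakshminarayanan and C.~Szepesv\'ari. Linear stochastic approximation: How far does constant step-size and iterate averaging go? \emph{AISTATS}, 2018.
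\bibitem[Li et~al.(2023)]{li23} G.~Li, W.~Wu, Y.~Chi, C.~Ma, A.~Rinaldo, and Y.~Wei. High-probability sample complexities for policy evaluation with linear function approximation. arXiv:2305.19001, 2023.
\bibitem[Liu et~al.(2015)]{liu15} B.~Liu, J.~Liu, M.~Ghavamzadeh, S.~Mahadevan, and M.~Petrik. Finite-sample analysis of proximal gradient TD algorithms. \emph{UAI}, 2015. arXiv:2006.14364.
\bibitem[Na and Lee(2026)]{na26} H.~Na and D.~Lee. R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599, 2026.
\bibitem[Pinelis(1994)]{pinelis94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem[Pires and Szepesv\'ari(2012)]{pires12} B.~\'A.~Pires and C.~Szepesv\'ari. Statistical linear estimation with penalized estimators: an application to reinforcement learning. \emph{ICML}, 2012.
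\bibitem[Raj et~al.(2022)]{raj22} A.~Raj, P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Faster rates, adaptive algorithms, and finite-time bounds for linear composition optimization and gradient TD learning. \emph{AISTATS}, 2022.
\bibitem[Sutton et~al.(2008)]{sutton08} R.~Sutton, C.~Szepesv\'ari, and H.~Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. \emph{NIPS}, 2008.
\bibitem[Sutton et~al.(2009)]{sutton09} R.~Sutton, H.~Maei, D.~Precup, S.~Bhatnagar, D.~Silver, C.~Szepesv\'ari, and E.~Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.
\bibitem[Wang et~al.(2017)]{wang17} Y.~Wang, W.~Chen, Y.~Liu, Z.-M.~Ma, and T.-Y.~Liu. Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. \emph{NIPS}, 2017.
\end{thebibliography}

\appendix

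\section{PROOF OF LEMMA~\ref{lem:energy}}\label{app:energy}

Let $\Gamma$ be the $2d\times d$ matrix obtained by stacking $\beta A$ and $\alpha A$. Assumption~\ref{ass:bound} gives $D\preceq I$ and $\|Ae\|\le\E|\psi^\top e|\le\|e\|_H$. Therefore
\begin{equation}\label{eq:gamma}
\|\Gamma e\|^2\le2c\eta\|e\|_H^2,\qquad \|\Gamma\|\le\tfrac12 .
\end{equation}
Write $x=(e,v)$ with $v\in\mathbb{R}^{2d}$, and define $\mathcal V(x)=\|x\|^2-2\langle v,\Gamma e\rangle$. By \eqref{eq:gamma}, $\frac12\|x\|^2\le\mathcal V(x)\le\frac32\|x\|^2$.

Let $x'=(e',v')=Gx+\eta Dh$. Put $a=(a_e,a_v)=-\eta D(x-h)$ and $p=\Gamma^\top v$. The increments are $\Delta e=a_e+p$ and $\Delta v=a_v-\Gamma e$. Since $S$ is skew-symmetric,
\[
\|x'\|^2-\|x\|^2=2\langle x,a\rangle+\|\Delta e\|^2+\|\Delta v\|^2 .
\]
We also have $\langle v',\Gamma e'\rangle-\langle v,\Gamma e\rangle=\langle p,\Delta e\rangle+\langle\Delta v,\Gamma e'\rangle$ and $\|\Delta e\|^2-2\langle p,\Delta e\rangle=\|a_e\|^2-\|p\|^2$. Hence
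\[
\mathcal V(x')-\mathcal V(x)=2\langle x,a\rangle+\|a_e\|^2-\|p\|^2+\|\Delta v\|^2-2\langle\Delta v,\Gamma e'\rangle .
\]
Because $e'=e+a_e+p$ and $3\|\Gamma\|^2\le1$, the last two terms sum to at most
\[
2\|\Delta v\|^2+\|\Gamma e'\|^2\le4\|a_v\|^2+7\|\Gamma e\|^2+\|a_e\|^2+\|p\|^2 .
\]
The terms in $p$ cancel, and we obtain $\mathcal V(x')-\mathcal V(x)\le2\langle x,a\rangle+4\|a\|^2+7\|\Gamma e\|^2$. Now
\[
2\langle x,a\rangle=\eta\big(\|h\|_D^2-\|x\|_D^2-\|x-h\|_D^2\big),\quad
4\|a\|^2\le4\eta^2\|x-h\|_D^2,\quad 7\|\Gamma e\|^2\le14c\eta\|x\|_D^2 .
\]
As $4\eta\le1$ and $14c\le\frac12$, it follows that
\[
\mathcal V(x')-\mathcal V(x)\le\eta\|h\|_D^2-\tfrac\eta2\|x\|_D^2 .
\]
Summing over $k<t$ and multiplying by $2$ proves the claim. Transposing $G$ only replaces $\Gamma$ by $-\Gamma$, which preserves \eqref{eq:gamma}. \qed

\section{PROOF OF LEMMA~\ref{lem:gram}}\label{app:gram}

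Lemma~\ref{lem:energy} with $h=0$ gives $x^\top Wx=\eta\sum_{k<n}\|(G^\top)^kx\|_D^2\le3\|x\|^2$. It also gives $\|G^k\|^2\le3$. Since $\tr D\le2$ and $\eta n=m^2$, we get $\tr W\le6m^2$.

For the last claim, fix $u\in\mathbb{R}^d$ and let $\bar x=(0,-u/\sqrt m,u)$. Because $\alpha=\beta/\sqrt m$, we have $S\bar x=0$, and so $G^\top\bar x=\bar x-\eta D\bar x$. The sequence $x_k=(G^\top)^k\bar x-\bar x$ therefore satisfies
\[
x_0=0,\qquad x_{k+1}=G^\top x_k-\eta D\bar x .
\]
By Lemma~\ref{lem:energy}, $\eta\sum_{k<n}\|x_k\|_D^2\le2m^2\|\bar x\|_D^2$. Since $\|\bar x\|_D^2=\|u\|_C^2/m$,
\[
\bar x^\top W\bar x=\eta\sum_{k<n}\|x_k+\bar x\|_D^2\le6m^2\|\bar x\|_D^2=6m\|u\|_C^2 .
\]
Writing $(0,0,u)=\bar x+(0,u/\sqrt m,0)$, we obtain
\[
u^\top W_{yy}u\le12m\|u\|_C^2+\frac2m\,u^\top W_{ww}u .
\]
Sum over an orthonormal basis, and use $\tr C\le1$ and $\tr W_{ww}\le6m^2$. \qed

\section{PROOF OF PROPOSITION~\ref{pro:moments}}\label{app:moments}

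We split the noise covariance into a multiple of $D$, handled by Lemma~\ref{lem:gram}, and a remainder of small total trace, handled by Lemma~\ref{lem:energy}.

\paragraph{Step 1: the quantity to be bounded.}
Let $Z_t=\E[z_tz_t^\top]$. For a sample value $X=(\phi,\psi,\tilde r)$, define
\[
q_t(X)=\psi^\top(Z_t)_{ee}\psi+\phi^\top(Z_t)_{ww}\phi .
\]
Call a number $\Lambda\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\max_{t\le n}\E\|y_t\|^2\le\Lambda\qquad\text{and}\qquad\eta\sum_{t<n}\E\big(q_t(X)-\Lambda/m\big)_+\le\Lambda .
\end{equation}
The finitely many iterates are bounded, so the set of admissible numbers is nonempty. It is also closed. Let $\Lambda$ be its minimum. Put $\eps^*=\eps(\theta^*)$ and $\omega_t(X)=(\eps^*)^2+(q_t(X)-\Lambda/m)_+$. Then
\begin{equation}\label{eq:omega}
(\eps^*)^2+q_t\le\omega_t+\Lambda/m,\qquad \eta\sum_{t<n}\E\,\omega_t\le m^2\sigma^2+\Lambda .
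\end{equation}

\paragraph{Step 2: mean and fluctuation.}
Let $\psi^\top h_0$ be the $L^2$ projection of $\eps^*$ onto the linear functions of $\psi$. Then $\E[\eps^*\psi]=Hh_0$ and $\|h_0\|_H\le\sigma$. Put $h=(h_0,0,0)$. Using $\eps(\theta_t)=\eps^*-\psi^\top e_t$ and $\E[\eps^*\phi]=0$, we can write the algorithm as
\[
z_{t+1}=Gz_t+\eta Dh+\zeta_t,\qquad z_0=(-\theta^*,0,0),
\]
where $\zeta_t$ is the increment $z_{t+1}-z_t$ minus its conditional mean given the past. The mean $\mu_t=\E z_t$ follows the recursion of Lemma~\ref{lem:energy}. Martingale differences are uncorrelated, so
\begin{equation}\label{eq:Z}
Z_t=\mu_t\mu_t^\top+\sum_{j<t}G^{t-1-j}\,\E[\zeta_j\zeta_j^\top]\,(G^{t-1-j})^\top .
\end{equation}

\paragraph{Step 3: the noise covariance.}
The increment is $(u_1\psi_t,u_2\phi_t,u_3\phi_t)$, where $u_1,u_2,u_3$ are the scalar factors in the three updates. Centering decreases the second-moment matrix. Also, a positive semidefinite $3\times3$ block matrix is dominated by three times its block diagonal. Thus
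\[
\E[\zeta_t\zeta_t^\top]\preceq3\,\E\diag\big(u_1^2\psi_t\psi_t^\top,\ u_2^2\phi_t\phi_t^\top,\ u_3^2\phi_t\phi_t^\top\big).
\]
The sample $X_t$ is independent of $z_t$. We condition on $X_t$ and average over $z_t$. We use $\eps_t(\theta_t)^2\le2(\eps^*)^2+2(\psi_t^\top e_t)^2$ and $(\phi_t^\top y_t)^2\le\|y_t\|^2$, together with $\eta^2\le\beta^2=c\eta$, $\alpha^2=c\eta/m$ and \eqref{eq:omega}:
\begin{align*}
\E[u_1^2\mid X_t]&\le c\eta\big(6(\eps^*)^2+6q_t+3\Lambda/m\big)\le c\eta\,(6\omega_t+9\Lambda/m),\\
\E[u_2^2\mid X_t]&\le c\eta\big(4(\eps^*)^2+4q_t\big)\le c\eta\,(4\omega_t+4\Lambda/m),\\
\E[u_3^2\mid X_t]&\le\frac{c\eta}m\big(2(\eps^*)^2+2q_t\big)\le c\eta\,(2\omega_t+2\Lambda/m^2).
\end{align*}
Consequently,
\begin{equation}\label{eq:split}
\E[\zeta_t\zeta_t^\top]\preceq\frac{27c\Lambda}m\,\eta D+M_t,
\end{equation}
where
\[
M_t=3c\eta\,\E\diag\big(6\omega_t\psi\psi^\top,\ 4\omega_t\phi\phi^\top,\ (2\omega_t+2\Lambda/m^2)\phi\phi^\top\big)\succeq0 .
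\]
By \eqref{eq:omega} and $\eta n=m^2$,
\[
\sum_{t<n}\tr M_t\le3c\big(12(m^2\sigma^2+\Lambda)+2\Lambda\big)=36c\,m^2\sigma^2+42c\Lambda .
\]

\paragraph{Step 4: propagation.}
Substituting \eqref{eq:split} into \eqref{eq:Z} gives, for $t\le n$,
\begin{equation}\label{eq:ZQ}
Z_t\preceq Q_t+\frac{27c\Lambda}mW,\qquad Q_t:=\mu_t\mu_t^\top+\sum_{j<t}G^{t-1-j}M_j(G^{t-1-j})^\top .
\end{equation}
Apply Lemma~\ref{lem:energy} to $\mu_t$, and also (with $h=0$) to each rank-one term in a spectral decomposition of $M_j$. This shows that both $\max_{t\le n}\tr Q_t$ and $\eta\sum_{t<n}\tr(DQ_t)$ are at most
\[
3R^2+2m^2\sigma^2+3\sum_{j<n}\tr M_j\le T:=3E_m+126c\Lambda ,
\]
where we used $108c\le1$.

\paragraph{Step 5: closing the bound.}
We claim that $\Lambda'=T+648c\Lambda$ is admissible. By \eqref{eq:ZQ} and $\tr W_{yy}\le24m$, we have $\E\|y_t\|^2\le\Lambda'$. By \eqref{eq:ZQ} and $W\preceq3I$,
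\[
q_t(X)\le\psi^\top(Q_t)_{ee}\psi+\phi^\top(Q_t)_{ww}\phi+\frac{162c\Lambda}m .
\]
The last term is at most $\Lambda'/m$, so $\E(q_t-\Lambda'/m)_+\le\tr(DQ_t)$. The sum in \eqref{eq:adm}, taken with $\Lambda'$, is therefore at most $T\le\Lambda'$. This proves the claim.

By minimality, $\Lambda\le\Lambda'=3E_m+774c\Lambda$. Since $774c<2/5$, we conclude that $\Lambda\le5E_m$, which is the first assertion. The second follows from \eqref{eq:adm}:
\[
\frac1n\sum_{t<n}\E\,\TDE(\theta_t)\le2\sigma^2+\frac2n\sum_{t<n}\E q_t\le2\sigma^2+\frac{2\Lambda}m+\frac{2\Lambda}{m^2}\le\frac{22E_m}m .
\]
Finally, \eqref{eq:ZQ} and $\tr W\le6m^2$ give $\E\|e_t\|^2\le\tr Z_t\le T+162cm\Lambda\le4mE_m$. \qed

\section{PROOF OF THEOREM~\ref{thm:hp}}\label{app:hp}

Let $F(\theta)=\NEU(\theta)+\TDE(\theta)/N+\|\theta\|^2/N^2$. Since $N\ge2000$, the grid contains a value $m$ within a factor $2$ of the choice in Theorem~\ref{thm:main} for horizon $N$. For this $m$, inequality \eqref{eq:main}, Proposition~\ref{pro:moments}, convexity and $m^2\le N$ give
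\[
\E F(\bar\theta_N)\lesssim\frac{E_m}{mN}+\frac{mE_m}{N^2}\lesssim\frac{E_m}{mN}\lesssim\Rate_N .
\]
The blocks are independent. By Markov's inequality, with probability at least $1-2^{-K}$ some candidate $\theta^\circ$ has $F(\theta^\circ)\le2\E F(\bar\theta_N)\lesssim\Rate_N$.

We next use Bernstein's inequality in a Hilbert space \citep{pinelis94}. If $Y_1,\dots,Y_{n'}$ are i.i.d.\ with $\|Y_i\|\le M$, then with probability at least $1-2e^{-x}$,
\[
\Big\|\frac1{n'}\sum_iY_i-\E Y_1\Big\|\le\sqrt{\frac{2x\,\E\|Y_1\|^2}{n'}}+\frac{4Mx}{3n'} .
\]
Condition on the candidates. Take $x=2K$ and $n'=n-KN\ge n/2$, so that $x/n'\le2/N$. For a candidate $\theta$, we have $|\eps(\theta)|\le B_\theta:=B+\|\theta\|$ and $\E\,\eps(\theta)^4\le B_\theta^2\,\TDE(\theta)$. Applying the inequality to $\eps(\theta)\phi$ and to $\eps(\theta)^2$ gives
\[
\|\hat g(\theta)-(b-A\theta)\|^2\lesssim\frac{\TDE(\theta)}N+\frac{B_\theta^2}{N^2},\qquad
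|\hat U(\theta)-\TDE(\theta)|\le\frac{\TDE(\theta)}2+O\Big(\frac{B_\theta^2}N\Big).
\]
Together these imply $\hat F(\theta)+B^2/N^2\asymp F(\theta)+B^2/N^2$.

There are at most $K\log_2n$ candidates, so the total failure probability is at most
\[
2^{-K}+4Ke^{-2K}\log_2n\le3\cdot2^{-K}\log_2n\le\delta .
\]
Outside the failure event,
\[
\NEU(\hat\theta)\le F(\hat\theta)\lesssim\hat F(\hat\theta)+\frac{B^2}{N^2}\le\hat F(\theta^\circ)+\frac{B^2}{N^2}\lesssim\Rate_N+\frac{B^2}{N^2}.
\]
Since $N\asymp n/K$, the theorem follows. \qed

\section{PROOFS OF THEOREM~\ref{thm:lower} AND PROPOSITION~\ref{pro:proper}}\label{app:lower}

In this appendix, $N=2n$. We first reduce policy evaluation to a single equation $\mu^\top\vartheta=b_0$, where $\mu$ is an unknown mean. Solving this equation requires knowing the length of $\mu$, and we choose that length below the detection threshold.

\subsection{THE MDP}

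Let $\mathcal Q$ be a law on the unit ball of $\mathbb{R}^k$ with mean $\mu$, and let $b_0\in(0,R]$ be known. The states are pairs $(i,x)$ with $i\in\{1,2\}$ and $\|x\|\le1$. The action \emph{keep} leads to $(2,x)$. The action \emph{reset} leads to $(1,x')$ with a fresh $x'\sim\mathcal Q$. The target policy always keeps and the behavior policy is uniform, so $\rho_{\max}=2$. Under the stationary law $\xi$ of $\pi_b$, the index $i$ is uniform and independent of $x\sim\mathcal Q$.

Let $\gamma=5/6$, $g=(\frac12,1)$ and $f=(\frac13,1)$. Define $\tilde g_i=g_i-\gamma g_2$ and $\tilde f_i=f_i-\gamma f_2$, so that $\tilde g=(-\frac13,\frac16)$ and $\tilde f=(-\frac12,\frac16)$. Then
\[
\langle g,\tilde g\rangle=\langle f,\tilde f\rangle=0,\qquad\langle g,\tilde f\rangle=-\tfrac1{12},\qquad\langle f,\tilde g\rangle=\tfrac1{18}.
\]
State $(i,x)$ has features $\phi=\frac12(g_i,f_ix)\in\mathbb{R}^{1+k}$ and reward $\tilde f_ib_0/2$. Under \emph{keep}, $\psi=(\tilde g_i,\tilde f_ix)$ and $\tilde r=\tilde f_ib_0$. Under \emph{reset}, both vanish. Hence Assumption~\ref{ass:bound} holds with $B\le R$. For $\theta=(\vartheta_0,\vartheta)\in\mathbb{R}\times\mathbb{R}^k$,
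\begin{equation}\label{eq:res}
b-A\theta=\Big(\frac{\mu^\top\vartheta-b_0}{96},\ -\frac{\vartheta_0\,\mu}{144}\Big).
\end{equation}
If $\mu=\kappa v$ for a unit vector $v$ and some $\kappa>0$, then $\theta^*=(0,b_0v/\kappa)$ solves $A\theta=b$, and
\begin{equation}\label{eq:sol}
\|\theta^*\|=\frac{b_0}\kappa,\qquad\TDE(\theta^*)=\frac{\|\tilde f\|^2}4\|\theta^*\|^2\operatorname{Var}(v^\top x)\le\frac{\|\theta^*\|^2}{10}\operatorname{Var}(v^\top x).
\end{equation}
The $n$ transitions can be simulated from $N$ independent draws from $\mathcal Q$ and independent coin flips. By \eqref{eq:res}, it suffices to bound $|\mu^\top\hat\vartheta-b_0|$ from below for every randomized function $\hat\vartheta$ of these draws.

\subsection{TWO GAUSSIAN MODELS}

Let $v$ be uniform on the unit sphere of $\mathbb{R}^k$, let $h>0$, and put $a=h/\sqrt N$. Given $v$, the data $Y=(Y_1,\dots,Y_N)$ are i.i.d.\ with law
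\[
\text{Model I: }\ \mathcal N(av,I),\qquad\qquad\text{Model II: }\ \mathcal N(av,I-vv^\top),\ \text{ with }k=50N .
\]
Let $\mathbb P_h$ be the joint law of $(v,Y)$. Set $h_1=(\sqrt k/8)^{1/2}$ and $h_2=2h_1$. Independent randomness can be appended to $Y$ without affecting what follows.

\begin{lemma}\label{lem:gauss}
In each model there is a statistic $u=u(Y)$, defined without reference to $h$, such that the following hold with $\tau=u^\top v$.
\begin{enumerate}
\item[(a)] In Model I, $\tau\sim\mathcal N(h,1)$. In Model II, $\tau=h$ and $\|u\|^2\sim h^2+\chi^2_{k-N}$.
\item[(b)] Given $(Y,\tau)$, the vector $v-\tau u/\|u\|^2$ is symmetric about $0$.
\item[(c)] The laws of $Y$ under $\mathbb P_{h_1}$ and $\mathbb P_{h_2}$ are within total variation $1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Combine the samples by an orthogonal $N\times N$ matrix whose first row is $N^{-1/2}(1,\dots,1)$. The data become $Y'=hv+Z_1$ and $Z_2,\dots,Z_N$. Given $v$, the $Z_j$ are i.i.d.\ centered Gaussian vectors with the covariance of the model.

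In Model I, let $\mathcal H=\mathbb{R}^k$. In Model II, let $\mathcal H=\operatorname{span}(Z_2,\dots,Z_N)^\perp$, which contains $v$ and has dimension $k-N+1$. Let $u$ be the projection of $Y'$ onto $\mathcal H$, and let $\mathcal Z=(Y'-u,Z_2,\dots,Z_N)$. The data are equivalent to $(u,\mathcal Z)$, and the law of $\mathcal Z$ does not depend on $h$.

By rotational invariance, $v$ is uniform on the unit sphere of $\mathcal H$ given $\mathcal Z$. Given $(\mathcal Z,v)$, the vector $u-hv$ is standard Gaussian on $\mathcal H$ in Model I, and on $\mathcal H\cap v^\perp$ in Model II. This proves (a). It also shows that, given $\mathcal Z$, the law of $(u,v)$ is invariant under the orthogonal group of $\mathcal H$. Given $(\mathcal Z,u,\tau)$, the law of $v$ is thus invariant under the reflection that fixes $u$ and negates $\mathcal H\cap u^\perp$. This proves (b).

For (c) in Model I, the vector $u$ is independent of $\mathcal Z$. Let $v'$ be an independent copy of $v$. The $\chi^2$-divergence of the law of $u$ from $\mathcal N(0,I)$ is $\E e^{h^2v^\top v'}-1\le e^{h^4/(2k)}-1$. By the triangle inequality, the total variation in (c) is at most
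\[
\tfrac12\sqrt{e^{1/128}-1}+\tfrac12\sqrt{e^{1/8}-1}<\tfrac14 .
\]
In Model II, $\|u\|$ is independent of $\mathcal Z$, and the direction of $u$ is uniform in $\mathcal H$ given both. It therefore suffices to compare two $\chi^2_{k-N}$ laws shifted by $3h_1^2$ relative to each other. This density is unimodal. By Stirling's bound, its maximum is at most $1/(2\sqrt{\pi(k-N-2)})\le1/(2\sqrt k)$. The total variation is thus at most $3h_1^2/(2\sqrt k)=3/16$.
\end{proof}

For an estimator $\hat\vartheta(Y)$, put $T=u^\top\hat\vartheta/\|u\|^2$. By (b), for every $\kappa$,
\begin{equation}\label{eq:sym}
\mathbb P_h\Big(|\kappa v^\top\hat\vartheta-b_0|\ge|\kappa\tau T-b_0|\ \Big|\ Y,\tau\Big)\ge\tfrac12 .
\end{equation}
This holds however large $\hat\vartheta$ is. Below, $k_0$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:two}
Let $0<\kappa_1\le\kappa_2$, and in Model I let $k\ge k_0$. For every $\hat\vartheta$, there is a $j\in\{1,2\}$ with $\mathbb P_{h_j}\big(|\kappa_jv^\top\hat\vartheta-b_0|\ge b_0/5\big)\ge1/8$.
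\end{lemma}
\begin{proof}
Let $\mathcal E_1=\{T<2b_0/(3\kappa_1h_1)\}$ and let $\mathcal E_2$ be its complement. By (c), $\mathbb P_{h_j}(\mathcal E_j)\ge3/8$ for some $j$. By (a), $|\tau-h_j|\le h_j/10$ with probability at least $7/8$. Both events therefore hold with probability at least $1/4$. On their intersection, $\kappa_1\tau T\le\frac{11}{15}b_0$ if $j=1$, and $\kappa_2\tau T\ge\frac65b_0$ if $j=2$. Now apply \eqref{eq:sym}.
\end{proof}

\subsection{PROOF OF THEOREM~\ref{thm:lower}}

It suffices to prove the bound for the largest of the three terms of $\Rate_n$. A probability bound that holds on average over $v$ holds for some fixed $v$. Nonsingularity is treated in Section~\ref{app:nonsing}.

\paragraph{The term $R^2/n^{3/2}$.}
Use Model II, so that $k=100n$. For $a^2\le k$, let $\mathcal Q$ be the law of
\begin{equation}\label{eq:trunc}
x=\frac{av+Z\,\mathbf 1\{\|Z\|^2\le3k\}}{2\sqrt k},\qquad Z\sim\mathcal N(0,I-vv^\top).
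\end{equation}
Then $\|x\|\le1$ and $\mu=\kappa v$ with $\kappa=a/(2\sqrt k)$. Moreover, $v^\top x$ is constant. Let $\kappa_j$ correspond to $h_j$, and take $b_0=R\kappa_1$. By \eqref{eq:sol}, all these problems belong to $\mathcal P_n(R,0)$.

A Chernoff bound gives $\Pr(\|Z\|^2>3k)\le(3e^{-2})^{k/2}$. Hence the $N$ draws can be coupled to equal $Y/(2\sqrt k)$, except with probability $N(3e^{-2})^{k/2}<1/100$. Extend the estimator by $0$ to inputs outside the unit ball. Lemma~\ref{lem:two} and \eqref{eq:res} then give $\NEU(\hat\theta)\ge(b_0/480)^2$ with probability at least $1/8-1/100>1/10$, where
\[
b_0^2=\frac{R^2h_1^2}{4kN}=\frac{R^2}{640\,n^{3/2}} .
\]

\paragraph{The term $\sigma^2/n$.}
Take a chain with one action and states $s\in\{-1,1\}$. Each state is drawn independently with mean $\pm\Delta$, where $\Delta=1/(6\sqrt n)$. Let $\phi\equiv1$ and $r=\sigma s$. Then $A=1/6$, $C=1$ and $b=\pm\sigma\Delta$. Also $|\theta^*|=\sigma/\sqrt n\le R$ and $\TDE(\theta^*)\le\sigma^2$.

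The Kullback--Leibler divergence between the two laws of the $2n$ observed states is at most $6n\Delta^2=1/6$. By Pinsker's inequality, their total variation is below $1/2$. For one of the two signs, $b\hat\theta\le0$ with probability at least $1/4$. On that event, $\NEU(\hat\theta)\ge\sigma^2/(36n)$.

\paragraph{The term $\sigma R/n$.}
If this term is the largest, then $R/\sqrt n\le\sigma\le R$. Put $k=\lceil R^2/\sigma^2\rceil\le n$. If $k<k_0$, then $\sigma R\lesssim\sigma^2$ and the previous case applies. Otherwise use Model I, and let $\mathcal Q$ be the law of $x=Y_1/\|Y_1\|$. Both $h_1$ and $h_2$ give $a\le1$.

By symmetry, $\mu=\kappa(a)v$, where
\[
\kappa(a)=\E\frac{s}{\sqrt{s^2+\chi}},\qquad s\sim\mathcal N(a,1)\text{ and }\chi\sim\chi^2_{k-1}\text{ are independent.}
\]
We have $\kappa(0)=0$ and $\kappa'(a)=\E[\chi(s^2+\chi)^{-3/2}]$. For $0\le a\le1$ and $k\ge k_0$, the event $\{s^2\le k,\ k/2\le\chi\le2k\}$ has probability at least $1/2$. Therefore $\kappa'(a)\ge1/(21\sqrt k)$. In addition,
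\[
\operatorname{Var}(v^\top x)\le\E[s^2]\,\E[1/\chi]\le\frac2{k-3}\le\frac4k .
\]
Let $\kappa_j=\kappa(h_j/\sqrt N)$ and $b_0=R\kappa_1$. Then $0<\kappa_1\le\kappa_2$, and by \eqref{eq:sol} the problems belong to $\mathcal P_n(R,\sigma)$. Lemma~\ref{lem:two} gives $\NEU(\hat\theta)\ge(b_0/480)^2$ with probability at least $1/8$, where
\[
b_0^2\ge\frac{R^2h_1^2}{441\,kN}\gtrsim\frac{R^2}{n\sqrt k}\gtrsim\frac{\sigma R}n .
\]
This covers all three terms. \qed

\subsection{PROOF OF PROPOSITION~\ref{pro:proper}}

Use Model II and \eqref{eq:trunc} with $h=\sqrt k/(4\lambda)$ and $b_0=R\kappa$. By Lemma~\ref{lem:gauss}(a) and Chebyshev's inequality, $\|u\|^2\ge k/4$ with probability at least $0.9$. On this event,
\[
|\kappa\tau T|\le\frac{\kappa h\lambda R}{\|u\|}\le\frac{b_0}2 .
\]
By \eqref{eq:sym}, \eqref{eq:res} and the coupling above, $\NEU(\hat\theta)\ge(b_0/192)^2$ with probability at least $0.45-0.01>2/5$. Here $b_0^2=R^2h^2/(4kN)=R^2/(128\lambda^2n)$. \qed

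\subsection{NONSINGULAR INSTANCES}\label{app:nonsing}

For both families of laws $\mathcal Q$, the matrix $\Sigma=\E[xx^\top]$ is positive definite. Since $f$ and $g$ are linearly independent, $C$ is nonsingular. Now replace $f_1=\frac13$ by $\frac13+\iota$ for a small $\iota>0$, and update $\tilde f$ and the rewards accordingly. Then $\langle f,\tilde f\rangle\ne0$, and
\[
A=\frac18\begin{pmatrix}0&\langle g,\tilde f\rangle\mu^\top\\ \langle f,\tilde g\rangle\mu&\langle f,\tilde f\rangle\Sigma\end{pmatrix}
\]
is nonsingular, because $\mu^\top\Sigma^{-1}\mu>0$. The first coordinate of \eqref{eq:res}, which is the only one we used in the lower bounds, changes by a factor $1+O(\iota)$.

In Model II, $\theta^*$ still has zero TD error, so it remains the solution. In Model I, the vector $\E[x(b_0-b_0v^\top x/\kappa)]$ is a multiple of $v$ by symmetry. The solution is therefore $(\vartheta_0,b_0v/\kappa)$, where $\vartheta_0$ does not depend on $v$ and tends to $0$ with $\iota$. After halving $b_0$, these problems remain in $\mathcal P_n(R,\sigma)$ for small enough $\iota$. Both lower bounds thus hold with $A$ and $C$ nonsingular, with smaller absolute constants.

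\end{document}
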